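# Multi-scale Momentum Attains the Minimax Regret of Provider Max-min Fair Re-ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Online re-rankers enforce provider fairness by keeping a price for each provider and updating it with dual gradient steps. P-MMF adds momentum to these steps and reports better results, but existing regret bounds for this problem show no benefit from momentum. We prove that momentum, used at many time scales at once, improves the regret exponent to the best possible one.

Consider $m$ providers, a window of $T=nm$ users, and a market in which demand is smooth and providers are connected by substitution. We give a dual method with $O(\log T)$ momentum buffers that delivers the max-min fair exposures exactly and has regret $\widetilde O(n^{-2/3})$ per user. It starts from zero prices, learns only from exposure counts, and its bound does not depend on the condition number of the market. Every online policy has regret $\Omega(n^{-2/3})$ on some such market, even if it knows the user distribution. Dual descent without momentum has regret $\Omega(n^{-1/2})$ on another, for every deterministic schedule of steps below $c/\log T$.

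## 1 Introduction

A recommender system divides a limited number of slots among providers, and max-min fairness (MMF) protects the provider that receives the least. Xu et al. [1] formulated this goal as an online allocation problem. Their algorithm, P-MMF, subtracts a provider's price from the scores of its items, shows the top $K$ items, and updates the prices by gradient descent with momentum.

Momentum is the main change from the earlier dual method of Balseiro, Lu and Mirrokni [2], and P-MMF does better than that method in experiments. Yet both have cumulative regret bounds of order $\sqrt T$. The same gap appears in budget pacing. Balseiro et al. [3] find that momentum performs best in their experiments, while their strongest bound is for the method without it.

We show that momentum has a provable benefit when providers are numerous. A shortage of exposure in one part of the catalog may then have to be corrected through a long chain of substitutes. Small gradient steps pass the correction along too slowly, and large steps make every price noisy. Suitable momentum passes it along quickly with little noise.

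Let $n=T/m$ be the number of users per provider. Our contributions are as follows.

(1) We propose Multi-Scale MMF re-ranking (MS-MMF). It meets the fair exposures exactly and has regret $\widetilde O(n^{-2/3})$ in every smooth, connected market (Theorem 1). Demand may be nonlinear, and the substitution pattern is unknown.

(2) We prove that no online policy has a better exponent (Theorem 2).

(3) We prove that dual descent without momentum has regret $\Omega(n^{-1/2})$ on the same class (Theorem 3). In cumulative terms, momentum replaces $\sqrt{mT}$ by $m^{2/3}T^{1/3}$, up to logarithms.

## 2 Related Work

Provider fairness has been studied offline, for example in FairRec [4], and online through dual methods with $O(\sqrt T)$ cumulative regret [1–3]. Better dependence on $T$ is known under growth conditions on the dual. Ma et al. [5] obtain logarithmic regret by re-solving. Gao et al. [6] obtain $O(T^{1/3})$, and Lyu [7] obtains $O(\log T)$, with first-order methods. The constants in these bounds depend on the smallest curvature of the dual, which in our markets can be of order $m^{-2}$ times the largest. The logarithmic bounds are preferable for a fixed market as $T\to\infty$, whereas we determine the rate that holds uniformly over markets. Chen et al. [8] treat matching with many heterogeneous providers by simulating future demand and solving an assignment problem at each arrival. Slow propagation along chains also occurs in graphical load balancing [9, 10].

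Averaging several momentum buffers is due to Lucas et al. [11], and our price update is a projected, restarted form of their rule. For quadratic objectives with power-law spectra, Yarotsky [12] improves the convergence exponent of stochastic gradient descent with long memory, which he approximates by geometrically spaced buffers. Ferbach et al. [13] improve exponents in a related quadratic model. Romano et al. [14] show that momentum makes online iterates smoother. Our problem has a non-quadratic objective and noise that persists at the optimum, and it requires control of both cumulative loss and cumulative exposure.

Our proofs borrow three general ideas. We subtract the linear response to noise, as Da Prato and Debussche [15] do. We add a cross term to an energy, as in hypocoercivity [16]. We bound online policies with martingale prices, in the spirit of information relaxation [17].

## 3 Provider Fair Re-ranking

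There are $m\ge2$ providers, each with at least $K$ items. A window consists of $T=nm\ge4$ i.i.d. users, where $n$ is an integer. User $u$ reveals integrable scores $s_{u,i}$ and must immediately be shown $K$ items. Let $\bar s\ge1$ satisfy
$$\mathbb E\big(\max_i s_{u,i}-\min_i s_{u,i}-\bar s\big)_+\le 1/T .$$
For scores in $[0,1]$ we take $\bar s=1$.

A list has an exposure vector $y\in\mathbb Z_+^m$ with $\sum_p y_p=K$. Let $f_u(y)$ be the largest total score of a list with exposure vector $y$. Given caps $\gamma$ with $\|\gamma\|_1\ge KT$, the objective of [1] is
$$W=\frac1T\sum_{t=1}^T f_{u_t}(y_t)+\lambda\min_p\frac{e_p}{\gamma_p},\qquad e=\sum_t y_t\le\gamma .$$
The regret is $\mathbb E[W_{OPT}-W]$, where $W_{OPT}$ is the hindsight optimum.

Our algorithm takes target shares $\rho>0$ with $\sum_p\rho_p=K$ and $T\rho$ integral. Its utility guarantee holds for any such target at which the market is regular, as defined below. We state regret in the *full-fairness regime*, where $\rho=K\gamma/\|\gamma\|_1$ and either $\|\gamma\|_1=KT$ or $\lambda\ge R\|\gamma\|_1/T$. Here $R$ is the price bound of the next section.

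## 4 Our Approach: MS-MMF

### 4.1 The dual problem and regular markets

For prices $\mu\in\mathbb R^m$ define
$$\phi_u(\mu)=\max_y\,[f_u(y)-\mu^\top y],\qquad D(\mu)=\mathbb E\,\phi_u(\mu)+\rho^\top\mu .$$
A maximizer $y(u,\mu)$ is found by one top-$K$ selection. The function $D$ is convex, and $\nabla D(\mu)=\rho-\mathbb E\,y(u,\mu)$ wherever it is differentiable.

**Definition.** Fix $\Lambda,R>0$ and let $\Omega=[-R,R]^m$. A market is *regular* if $D$ is $C^3$ near $\Omega$ and the following conditions hold.

- **(R1) Attainable shares.** Every $\rho_p\ge1/(\Lambda m)$, and $\nabla D(\mu^*)=0$ for some $\mu^*$ with $\|\mu^*\|_\infty\le R/2$.
- **(R2) Smooth demand.** For all $\mu\in\Omega$ and all $h,\delta$,
$$\nabla^2D(\mu^*)[\delta,\delta]\le\Lambda\sum_p\rho_p\delta_p^2,\qquad |\nabla^3D(\mu)[h,\delta,\delta]|\le\Lambda\|h\|_\infty\nabla^2D(\mu)[\delta,\delta].$$
- **(R3) Connectivity.** For some spanning tree $\mathcal T$ on the providers and all $\delta$,
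$$\nabla^2D(\mu^*)[\delta,\delta]\ge\frac1{\Lambda m}\sum_{pq\in\mathcal T}(\delta_p-\delta_q)^2 .$$

Condition (R2) says that price sensitivities are bounded and change gradually. For example, let $K=1$ and let scores be arbitrary user-dependent affinities plus independent standard Gumbel noise. The second and third derivatives of $D$ are then averages of central moments of logit choice distributions, and (R2) holds with $\Lambda=2$. Condition (R3) allows each provider to compete with only one or two others.

**Lemma 1 (Dual bound).** *In the full-fairness regime, $\mathbb E\,W_{OPT}\le D(\mu^*)+\lambda KT/\|\gamma\|_1$.*

*Proof.* For any allocation let $x=\min_p e_p/(T\rho_p)\le 1$. Its average utility is at most
$$\frac1T\sum_t\phi_{u_t}(\mu^*)+\rho^\top\mu^*+(e/T-\rho)^\top\mu^* .$$
The vectors $e/T-x\rho$ and $(1-x)\rho$ are nonnegative and both have mass $(1-x)K$. The last term is therefore at most $RK(1-x)$. The fairness term equals $\lambda xKT/\|\gamma\|_1$. Either $x=1$ is forced or $RK\le\lambda KT/\|\gamma\|_1$, and both cases give the claim. ∎

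### 4.2 The MS-MMF algorithm

Let $L=\log_2T$. A *round* consists of $m$ users. Vector operations are coordinatewise.

> **Algorithm 1 (MS-MMF).** Set $\mu=0$. For stages $k=0,1,\dots$, until the window ends:
>
> 1. Set $\tau=2^k\lceil L^{10}\rceil$, $\alpha=L/\tau$, $\theta=\alpha^{4/3}/L^4$ and $J=\lfloor\log_2(1/\alpha)\rfloor$. For $0\le j<J$ set $\alpha_j=2^j\alpha$ and $v_j=0$.
> 2. Repeat for $\tau$ rounds:
>    - Propose $y(u,\mu)$ for each user of the round. Let $\bar y$ be the average proposal, and set $g=1-\bar y/\rho$.
>    - Set $v_j\leftarrow(1-\alpha_j)v_j-g$ for all $j$.
>    - Let $\mu'=\mu+\frac\theta J\sum_jv_j$, and let the new $\mu$ be $\mu'$ clipped to $\Omega$.
>    - Set $z=(\mu'-\mu)/\theta$, and $v_j\leftarrow v_j-z$ for all $j$.
> 3. Replace $\mu$ by the average of the $\tau$ price vectors used in this stage.

A *quota filter* turns proposals into displayed lists and does not affect the prices. Suppose $N\ge2$ users remain and the remaining quotas are $q$, initially $T\rho$. For the next $\lfloor N/2\rfloor$ users, split $q$ into a main account $\lfloor q/2\rfloor$ and a reserve $\lceil q/2\rceil$. A proposed slot is charged to its provider's main account if possible. Otherwise it is reassigned to any provider with reserve left, and charged there. The unused balances are then merged and the rule repeats. The last user receives the remaining quotas.

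The price updates take $O(\log T)$ amortized operations per user. The algorithm knows $R$, but not $\Lambda$, $\mathcal T$ or the user distribution.

**Theorem 1 (Regret bound).** *There is a constant $C=C(K,\Lambda,R)$ such that, in every regular market, MS-MMF gives each provider exactly $T\rho_p$ exposures and*
$$\mathbb E\,\frac1T\sum_t f_{u_t}(y_t)\ \ge\ D(\mu^*)-C\,\bar s\,n^{-2/3}\log^9T .$$
*In the full-fairness regime its regret is at most $C\bar s\,n^{-2/3}\log^9T$.*

The proof is in Appendices A.1–A.4. The following heuristic explains the exponent. Without momentum, a step $\eta$ costs about $\eta$ in noise and leaves directions of curvature below $1/(\eta n)$ uncorrected. These costs balance at $n^{-1/2}$.

With momentum, a direction of curvature $\ell$ oscillates at frequency $\sqrt{\theta\ell}$, so only curvatures below $1/(\theta n^2)$ remain uncorrected. The buffer whose decay rate matches this frequency damps the oscillation, and the noise cost becomes about $\sqrt{\theta/\ell}$. In a connected market this averages to $\widetilde O(\sqrt\theta)$ over directions. The choice $\theta\approx n^{-4/3}$ gives $n^{-2/3}$.

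## 5 Lower Bounds

Both bounds use regular markets with $K=1$, $\Lambda=8$, $R=1/16$, scores in $[0,1]$ and caps $\gamma_p=n$. In this section $c>0$ is an absolute constant.

**Theorem 2 (All online policies).** *For every large $n$ there is such a market, with $m\le n^{1/3}$, in which every online policy has regret at least $cn^{-2/3}$, even if it knows the user distribution.*

Thus the minimax regret over regular markets with scores in $[0,1]$ and $m\le n$ is $n^{-2/3}$, up to logarithmic factors.

By *plain dual descent* we mean the following rule. Fix a batch size $1\le b\le m$ and deterministic steps $\eta_k\ge0$. Start from $\mu_1=0$, serve batch $k$ at prices $\mu_k$, and set
$$\mu_{k+1}=\mu_k+\eta_k\sum_{u\in\text{batch }k}\big(y(u,\mu_k)-\rho\big),$$
with or without clipping to $\Omega$.

**Theorem 3 (No momentum).** *For every large $n$ there is such a market, with $m=2\lceil\sqrt n/2\rceil$, with the following property. Suppose a feasible policy follows plain dual descent, with all $\eta_k\le c/\log T$, for the first $T/4$ users or until a cap is reached. Then its regret is at least $cn^{-1/2}$, whatever it does afterwards.*

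The proofs are in Appendices A.5 and A.6.

## 6 Conclusion

Multi-scale momentum makes price-based fair re-ranking minimax optimal in smooth connected markets, up to logarithms. Plain dual descent is polynomially worse.

We have not optimized the logarithmic factors or tested the algorithm empirically. For smaller $\lambda$, the target shares must be supplied, and learning them within the window remains open. Theorem 3 does not cover a single momentum buffer, data-dependent steps, or long steps taken after long batches.

## A Appendix

Constants $c,C>0$ depend only on $K,\Lambda,R$ and may change between lines. We use Freedman's inequality [18]: if a martingale starts at zero, has increments bounded by $M$, and has total conditional variance at most $\varsigma^2$, then its final value $X$ satisfies
$$\Pr(|X|\ge x)\le2\exp\big(-x^2/(2\varsigma^2+2Mx/3)\big).$$

### A.1 Geometry of the dual

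Write $\langle h,h'\rangle=\sum_p\rho_ph_ph'_p$, $|h|^2=\langle h,h\rangle$ and $|h|_1=\sum_p\rho_p|h_p|$. Double bars denote unweighted norms. Let $G=\nabla D/\rho$ be the gradient in this inner product, and let $H$ be the corresponding Hessian operator at $\mu^*$. Then $H$ is self-adjoint, $0\preceq H\preceq\Lambda$, and $H\mathbf 1=0$. Define
$$Q(h)=\langle h,Hh\rangle,\qquad B(\mu)=D(\mu)-D(\mu^*),\qquad \operatorname{gap}_u(y)=\phi_u(\mu^*)-f_u(y)+y^\top\mu^*\ge0 .$$
Every allocation, online or not, satisfies
$$\mathbb E\sum_t f_{u_t}(y_t)=TD(\mu^*)-\mathbb E\sum_t\operatorname{gap}_{u_t}(y_t)+\mathbb E\,(e-T\rho)^\top\mu^* .\tag{1}$$

**Lemma 2.** *For $\mu\in\Omega$, $\delta=\mu-\mu^*$ and any $h$:*

*(a) $cQ(\delta)\le B(\mu)\le\langle\delta,G(\mu)\rangle\le CQ(\delta)$. Also $|\langle h,G(\mu)\rangle|\le C\sqrt{Q(h)Q(\delta)}$ and $\nabla^2D(\mu)[h,h]\le C|h|^2$.*

*(b) $|\langle h,G(\mu)-H\delta\rangle|\le C\|h\|_\infty B(\mu)$.*

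*(c) $\mathbb E\operatorname{gap}_u(y(u,\mu))\le CB(\mu)$ and $\Pr\big(y(u,\mu)\ne y(u,\mu^*)\big)\le C\sqrt{B(\mu)}$.*

*Proof.* By (R2) and Grönwall's inequality, every Hessian on $\Omega$ is within a factor $e^{2\Lambda R}$ of the Hessian at $\mu^*$, as a quadratic form. Taylor's formula, convexity and Cauchy–Schwarz give (a). Part (b) follows from
$$\langle h,G(\mu)-H\delta\rangle=\int_0^1(1-s)\,\nabla^3D(\mu^*+s\delta)[h,\delta,\delta]\,ds .$$

The expected gap in (c) equals $\langle\delta,G(\mu)\rangle-B(\mu)$, which gives the first bound. For the second, write $y^*=y(u,\mu^*)$ and let $y'$ minimize the gap over $y\ne y^*$. Let $\sigma$ be a uniform random sign vector. The vector $y^*-y'$ is integral, nonzero and sums to zero. So $\sigma^\top(y^*-y')$ is even, symmetric, and nonzero with probability at least $1/2$. It is therefore at least $2$ with probability at least $1/4$. For $0<x\le R/2$,
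$$Cx^2\ge\mathbb E_\sigma B(\mu^*+x\sigma)=\mathbb E\max_y\big[x\sigma^\top(y^*-y)-\operatorname{gap}_u(y)\big]\ge\frac x4\Pr(\operatorname{gap}_u(y')\le x).$$
Hence $\Pr(\operatorname{gap}_u(y')\le x)\le Cx$ for all $x>0$. By Markov's inequality, $\Pr(y(u,\mu)\ne y^*)\le Cx+CB(\mu)/x$. Optimize over $x$. ∎

Any allocation has expected average utility at least $D(0)-K(\bar s+1)\ge D(\mu^*)-K(\bar s+1)$. So, when proving the utility bound of Theorem 1, we may assume that $T$ exceeds a large constant and that $n\ge\lceil L^{10}\rceil$. Every stage then has $\tau\le2n$, $1/T\le\alpha\le L^{-9}$ and $J\le L$.

Fix a stage, index its rounds by $t=0,1,\dots$, and condition on its initial price $\mu_0$. Set
$$a=4J\alpha^2/\theta,\qquad\varepsilon=L^6\alpha^{2/3}.$$
The definitions give
$$\theta\le\alpha L^{-4},\qquad\alpha\le a\le1,\qquad Ja\le4\varepsilon,\qquad\theta^2\le\alpha^2\varepsilon .\tag{2}$$

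Let $\xi_t$ be the vector $g_t$ that the users of round $t$ would produce at prices $\mu^*$. Write
$$g_t=G(\mu_t)+\xi_t+\zeta_t .$$
The $\xi_t$ are i.i.d., centered and orthogonal to $\mathbf 1$. Given the past, $\zeta_t$ is centered, and (R1) and Lemma 2(c) give
$$\mathbb E_t|\zeta_t|^2\le\frac1m\,\mathbb E_u\sum_p\frac{(y_p(u,\mu_t)-y_p^*)^2}{\rho_p}\le C\sqrt{B(\mu_t)} .\tag{3}$$

Below, $\operatorname{avg}$ and an overbar denote averages over $j$, and $\Delta$ is the forward difference in $t$. Suppose $x_{j,t+1}=(1-\alpha_j)x_{j,t}-F$, and let $\mathcal K_t=\frac\theta2\operatorname{avg}(1-\alpha_j)^2|x_{j,t}|^2$. Expanding $|x_{j,t+1}+F|^2$ gives
$$\Delta\mathcal K_t\le-\theta\langle\bar x_{t+1},F\rangle-\frac\theta2|F|^2-\frac\theta2\operatorname{avg}\alpha_j|x_{j,t+1}|^2 .\tag{4}$$

### A.2 The linear response to noise

**Lemma 3.** *Let $a\le\ell\le\Lambda+1$. Starting from zero, consider the scalar system*
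$$x_{j,t+1}=(1-\alpha_j)x_{j,t}-F_t,\qquad\pi_{t+1}=\pi_t+\theta\bar x_{t+1},\qquad F_t=\ell\pi_t+\mathbb 1\{t=0\}.$$
*Then $U:=\max_j\sum_tx_{j,t}^2\le CJ^{3/2}(\theta\ell)^{-1/2}$ and $\ell\sum_t\pi_t^2\le3\theta U$.*

*Proof.* Let $E_t=\ell\pi_t^2/2+\mathcal K_t$. Since $\theta\ell\le\alpha/2$, inequality (4) gives, for $t\ge1$,
$$\Delta E_t\le-\frac\theta2F_t^2-\frac\theta4\operatorname{avg}\alpha_jx_{j,t+1}^2 .$$
As $E_1\le\theta$, all the sequences are square summable, and
$$\sum_tx_{j,t}^2\le5J/\alpha_j .\tag{5}$$

For $|\omega|\le\pi$, the Fourier transforms $\hat x(\omega)=\sum_tx_te^{-i\omega t}$ satisfy
$$\hat x_j=\frac{-\hat F}{e^{i\omega}-1+\alpha_j},\qquad\hat F=\frac1{1+\ell\Psi},\qquad\Psi=\frac\theta{e^{i\omega}-1}\operatorname{avg}\frac1{1-(1-\alpha_j)e^{-i\omega}} .$$
The terms of the last average lie in one quadrant, so their sum is at least as large in modulus as the term $j=0$. Hence $|\Psi|\ge\theta/(J|\omega|(|\omega|+\alpha))$. Since $\alpha_j\le1/2$, we also have
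$$c|\omega|\le|e^{i\omega}-1+\alpha_j|\le|\omega|+\alpha_j .$$

Because $\alpha\le\sqrt{\theta\ell/(4J)}\le\alpha_{J-1}$, some index $k$ satisfies $\alpha_k\le\sqrt{\theta\ell/(4J)}<2\alpha_k$.

- If $|\omega|\le\alpha_k$, then $\ell|\Psi|\ge2\alpha_k/|\omega|\ge2$. So $|\hat F|\le|\omega|/\alpha_k$ and $|\hat x_j|\le C/\alpha_k$.
- If $|\omega|>\alpha_k$, then $|\hat x_j|\le C|\hat x_k|$.

Parseval's identity and (5) now give $U\le CJ/\alpha_k$, which is the first claim.

For the second, multiply the recursion for $x_0$ by $\pi_t$ and sum by parts:
$$\ell\sum_t\pi_t^2=\theta\sum_t\bar x_tx_{0,t}-\alpha\sum_t\pi_tx_{0,t}\le\theta U+\frac\ell2\sum_t\pi_t^2+\frac{\alpha^2U}{2\ell}.$$
Finally use $\alpha^2/\ell\le\theta$. ∎

For the analysis only, define the *linear response*, started from zero, by
$$\tilde v_{j,t+1}=(1-\alpha_j)\tilde v_{j,t}-H_a\nu_t-\xi_t,\qquad\nu_{t+1}=\nu_t+\theta\operatorname{avg}\tilde v_{j,t+1},\qquad H_a=H+aI .$$

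**Lemma 4.** *For $t\le\tau$ we have $\mathbb EQ(\nu_t)+\theta\,\mathbb E|\tilde v_{0,t}|^2\le C\varepsilon$ and $\mathbb E|\nu_t|^2\le C$. With probability at least $1-T^{-20}$,*
$$\|\nu_t\|_\infty\le CL^{-7/4}\quad\text{and}\quad\|\Delta\nu_t\|_\infty\le C\alpha L^{-3/4}\qquad\text{for all }t\le\tau .\tag{6}$$

*Proof.* The process stays in $\mathbf 1^\perp$. Let $k_p\in\mathbf 1^\perp$ satisfy $\langle k_p,h\rangle=h_p$ for all $h\in\mathbf 1^\perp$. For such $h$, some provider $p'$ has $h_ph_{p'}\le0$. Telescope $h|h|$ along the tree path from $p$ to $p'$, and use (R1) and (R3):
$$h_p^2\le\sum_{qq'\in\text{path}}|h_q-h_{q'}|\,(|h_q|+|h_{q'}|)\le2\Lambda m\sqrt{Q(h)}\,|h| .$$
So, for every $b>0$,
$$\langle k_p,(H+bI)^{-1}k_p\rangle=\sup_{h\perp\mathbf 1}\frac{h_p^2}{Q(h)+b|h|^2}\le\frac{\Lambda m}{\sqrt b}.$$
On the spectrum of $H_a$ we have $\ell^{-1/2}\le C\int_0^1(\ell+b)^{-1}b^{-1/2}\,db$ and $\ell^{-3/2}\le a^{-1/2}\ell^{-1}$. Therefore
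$$\langle k_p,H_a^{-1/2}k_p\rangle\le Cm\int_0^1\frac{db}{\sqrt{b(a+b)}}\le CmL,\qquad\langle k_p,H_a^{-3/2}k_p\rangle\le\frac{\Lambda m}a .\tag{7}$$

Coordinate $p$ of $\tilde v_{j,t}$, $\nu_t$ or $H_a^{1/2}\nu_t$ has the form $\sum_{s<t}\langle h_s,\xi_s\rangle$. Here $h_s$ is obtained by applying to $k_p$ the corresponding impulse response of Lemma 3, as a function of $H_a$. Each user of round $s$ contributes an independent centered term $h_s^\top(\rho-y^*)/m$. This term has variance at most $K|h_s|^2/m^2$, and magnitude at most $2K\|h_s\|_\infty/m\le C|h_s|/\sqrt m$.

Thus, with $\varsigma^2=\frac Km\sum_s|h_s|^2$, the sum has variance at most $\varsigma^2$ and terms bounded by $C\varsigma$. Lemma 3 and (7) give
$$\varsigma^2\le\begin{cases}CL^{5/2}\theta^{-1/2}&\text{for }\tilde v_{j,t},\\ CJ^{3/2}\theta^{1/2}/a\le CL^{-11/2}&\text{for }\nu_t,\\ CL^{5/2}\theta^{1/2}&\text{for }H_a^{1/2}\nu_t .\end{cases}$$
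The moment bounds follow from $L^{5/2}\theta^{1/2}\le\varepsilon$. By Freedman's inequality and a union bound, every coordinate is at most $CL\varsigma$ with the stated probability. Since $\theta^{3/4}=\alpha/L^3$, this gives (6). ∎

### A.3 The nonlinear remainder

**Lemma 5.** *For $t\le\tau$,*
$$\frac\theta J\,\mathbb E|v_{0,t}|^2+\alpha\sum_{s<t}\mathbb E\big[B(\mu_s)+|z_s|_1\big]\le C\big(B(\mu_0)+L\varepsilon\big).$$

*Proof.* The algorithm satisfies $v_{j,t+1}=(1-\alpha_j)v_{j,t}-g_t-z_t$ and $\Delta\mu_t=\theta\bar v_{t+1}$. Put
$$\delta_t=\mu_t-\mu^*,\qquad w_t=\delta_t-\nu_t,\qquad r_{j,t}=v_{j,t}-\tilde v_{j,t},\qquad F_t=G(\mu_t)-H_a\nu_t .$$
The noise $\xi_t$ cancels in the remainder:
$$r_{j,t+1}=(1-\alpha_j)r_{j,t}-(F_t+\zeta_t+z_t),\qquad\Delta w_t=\theta\bar r_{t+1}.$$
Let $\mathcal K_t$ be as in (4) with $x=r$. With $\kappa=\alpha/16$, define
$$P_t=\tfrac12Q(w_t)+B(\mu_t)-\tfrac12Q(\delta_t),\qquad X_t=(1-\alpha)\langle w_t,r_{0,t}\rangle,\qquad V_t=\mathcal K_t+P_t+\kappa X_t .$$

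We bound $\Delta V_t$ on the event (6), where $|\nu|$ and $|w|$ are at most $C$. We drop the index $t$, and write $B=B(\mu_t)$ and $\mathcal F=\theta\operatorname{avg}\alpha_j|r_{j,t+1}|^2$. Note that
$$|\Delta w|^2\le\theta\mathcal F/\alpha,\qquad|r_{0,t+1}|^2\le J\mathcal F/(\theta\alpha).$$

*Kinetic term.* We have $\Delta w=h-\theta(F+\zeta+z)$, where $h=\theta\operatorname{avg}(1-\alpha_j)r_{j,t}$ is determined by the past. So (4) and Young's inequality give
$$\Delta\mathcal K\le-\langle\Delta w,F+z\rangle-\langle h,\zeta\rangle+\tfrac\theta2|\zeta|^2-\tfrac12\mathcal F .$$

*Potential term.* We have $Hw+G-H\delta=F+a\nu$. By Taylor's formula and Lemma 2(a,b),
$$\Delta P\le\langle F+a\nu,\Delta w\rangle+C\|\Delta\nu\|_\infty B+C|\Delta w|^2+C|\Delta\nu|^2 .$$
Here $a\langle\nu,\Delta w\rangle\le\mathcal F/16+Ca^2\theta/\alpha$, and $a^2\theta/\alpha=4\alpha Ja$. For large $T$, (2) and (6) therefore give
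$$\Delta P\le\langle F,\Delta w\rangle+\tfrac\kappa8B+\tfrac18\mathcal F+C\alpha\varepsilon .$$

*Cross term.* Direct expansion gives
$$\Delta X=\langle\Delta w,r_{0,t+1}\rangle-\alpha\langle w_{t+1},r_{0,t+1}\rangle-\langle w,F+\zeta+z\rangle .$$
Since $2\langle r_j,r_0\rangle\le2^j|r_j|^2+2^{-j}|r_0|^2$, the first term is at most $3\mathcal F/(2\alpha)$. The second, multiplied by $\kappa$, is at most $\mathcal F/32+C\alpha a$. By Lemma 2(a) and Young's inequality,
$$\langle w,F\rangle=\langle\delta,G\rangle-\langle\nu,G\rangle-\langle\delta,H\nu\rangle+Q(\nu)-a\langle w,\nu\rangle\ge\tfrac12B-CQ(\nu)-Ca .$$
Hence
$$\kappa\Delta X\le\tfrac18\mathcal F-\tfrac\kappa2B-\kappa\langle w,\zeta+z\rangle+C\alpha\big(Q(\nu)+\varepsilon\big).$$

*Clipping.* If $z_p\ne0$, then $\mu_{t+1,p}=R\operatorname{sign}z_p$. So $\langle\Delta\mu,z\rangle\ge0$ and $\langle w_{t+1},z\rangle\ge R|z|_1/4$. The terms containing $z$ sum to
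$$-(1-\kappa)\langle\Delta w,z\rangle-\kappa\langle w_{t+1},z\rangle\le\big(\|\Delta\nu\|_\infty-\kappa R/4\big)|z|_1\le-\tfrac{\kappa R}8|z|_1 .$$

*Summing the terms.* On the event (6),
$$\Delta V\le-\tfrac{3\kappa}8B-\tfrac{\kappa R}8|z|_1+\tfrac\theta2|\zeta|^2+C\alpha\big(Q(\nu)+\varepsilon\big)-\langle h+\kappa w,\zeta\rangle .\tag{8}$$

Outside this event, both sides are at most $CT^7$ in absolute value. Indeed, the entries of $g$, $\xi$ and $G$ are $O(T)$. In each coordinate, clipping shrinks the mean of the buffers and preserves their differences, so $v_j$ and $z$ have entries $O(\sqrt J\,T^2)$. By Lemma 3, $|\tilde v_j|$ and $|\nu|$ are $O(T^3)$. The exceptional event therefore adds at most $CT^{-13}\le C\alpha\varepsilon$ in expectation.

The last term of (8) has mean zero. By (2) and (3), $\frac\theta2\mathbb E_t|\zeta|^2\le\kappa B/8+C\alpha\varepsilon$. Lemma 4 now gives
$$\mathbb E\Delta V_t\le-c\alpha\,\mathbb E\big[B(\mu_t)+|z_t|_1\big]+C\alpha\varepsilon .\tag{9}$$

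Finally, $V_0=B(\mu_0)$, while
$$P=B-\langle\nu,H\delta\rangle+\tfrac12Q(\nu)\ge-CQ(\nu),\qquad\mathcal K\ge\tfrac\theta{8J}|r_0|^2,\qquad\kappa|X|\le\tfrac\theta{16J}|r_0|^2+Ca|w|^2 .$$
So $\mathbb EV_t\ge\frac\theta{16J}\mathbb E|r_{0,t}|^2-C\varepsilon$. Sum (9), use $\alpha\tau=L$, and add back $\tilde v_{0,t}$ by Lemma 4. ∎

### A.4 Proof of Theorem 1

*Across stages.* Let $b_k$ be the expectation of $B$ at the start of stage $k$, and let $\varepsilon_k$ be that stage's $\varepsilon$. Convexity and Lemma 5 give
$$b_{k+1}\le(C/L)b_k+C\varepsilon_k\le b_k/2+C\varepsilon_k .$$
Since $b_0\le C$, $\varepsilon_0\ge1/2$ and $\varepsilon_{k+1}=2^{-2/3}\varepsilon_k$, induction gives $b_k\le C\varepsilon_k$.

*Within a stage.* Lemma 5 now yields
$$\sum_s\mathbb E[B(\mu_s)+|z_s|_1]\le CL^7\tau^{1/3},\qquad\mathbb E|v_{0,t}|_1\le CL^6\tau^{1/3}.$$
The slowest buffer records the exposure error, because
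$$\sum_{s<t}g_s=-v_{0,t}-\alpha\sum_{s<t}v_{0,s}-\sum_{s<t}z_s .$$
Hence $\mathbb E|\sum_{s<t}g_s|_1\le CL^7\tau^{1/3}$.

From now on $t$ indexes users. Let $\hat y_t$ be the proposals, $S_t=\sum_{s\le t}(\hat y_s-\rho)$ and $M=mL^7n^{1/3}$. Sum over stages and use Lemma 2(c). An incomplete round adds at most $2Km$ to $\|S_t\|_1$, so
$$\mathbb E\sum_t\operatorname{gap}_{u_t}(\hat y_t)\le CM,\qquad\max_t\mathbb E\|S_t\|_1\le CM .$$
By (1), the proposals have expected total utility at least $TD(\mu^*)-CM$.

*The filter.* The reserve holds at least $KN/2$ slots, so it suffices for the whole block. No quota is exceeded and all $KT$ slots are filled. Every quota is therefore met exactly.

Consider one block. Let $x=q-N\rho$ at its start, let $Y$ be its total proposed exposure, and let $\sigma$ be the increment of $S$ over it. Put $d=\lfloor q/2\rfloor-Y$. Then
$$\|d\|_1\le\|x\|_1/2+\|\sigma\|_1+K+m .$$
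The number of reassigned slots is $\|d_-\|_1$. The new quota vector is $d_++\lceil q/2\rceil$ minus a nonnegative vector of mass $\|d_-\|_1$. Consequently
$$\|x_{\rm new}\|_1\le\|d\|_1+\|x\|_1/2+K+m\le\|x\|_1+\|\sigma\|_1+2(K+m).$$
Initially $x=0$, and there are at most $L+1$ blocks. So the expected number of reassigned slots, including those of the last user, is at most $CL^2M$.

Each reassignment costs at most that user's score range. The expected total cost is thus at most $C\bar sL^2M+K$. Dividing by $T$ gives the utility bound, and Lemma 1 gives the regret bound. ∎

### A.5 Proof of Theorem 2

*Pair markets.* Let each provider have one item, let $\rho_p=1/m$, and fix $\mu^*$ with $\|\mu^*\|_\infty\le1/32$. A user draws a pair $(p,q)$ of distinct providers, which contains each provider with probability $2/m$. The user also draws an independent taste $x$, uniform on $[-1/8,1/8]$. The scores are $3/4+\mu_p^*+x$ for $p$, $3/4+\mu_q^*-x$ for $q$, and zero otherwise.

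At prices $\mu=\mu^*+\delta$ in or near $\Omega$, only $p$ or $q$ is selected, and
$$\mathbb E_x\,\phi_u(\mu)=\tfrac{13}{16}-\tfrac12(\delta_p+\delta_q)+(\delta_p-\delta_q)^2 .\tag{10}$$
Thus $B(\mu)=\mathbb E(\delta_p-\delta_q)^2$, and this is also the expected gap at prices $\mu$. Conditions (R1) and (R2) hold with $\Lambda=8$. Every feasible allocation has $e=T\rho$, so the fairness term of $W$ is constant.

For Theorem 2, take $\mu^*=0$ and a uniform pair $(p,p+1)$ on a cycle of $m=\lfloor c_1n^{1/3}\rfloor$ providers, where $c_1$ is small. Condition (R3) holds with a path as the tree.

*Hindsight.* Give each user the preferred provider. Let $F_p$ be the resulting total excess of providers $1,\dots,p$ over their quotas. It is a centered binomial variable with variance at most $T/4$. Moving a net number $F_p$ of users across each edge $(p,p+1)$, $p<m$, restores the quotas.

Except with probability $Cme^{-cn/m}$, every $|F_p|\le n/4$, and every edge has at least $n/4$ users with each sign of $x$. On this event, move the users with the smallest $|x|$, at a cost of $2|x|$ each. Given the pairs and signs, the values $|x|$ are independent and uniform. The means of their order statistics bound the expected cost on edge $p$ by $F_p^2/n$. The exceptional event contributes $o(1)$. So the expected optimal total utility is at least $TD(\mu^*)-m^2$.

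*Online.* Let $\psi_p=\cos(2\pi p/m)$. For user $t$ with pair $(p,p+1)$, let $\chi_t=(\psi_p+\psi_{p+1})/2$. Then $\mathbb E\chi_t=0$ and $\mathbb E\chi_t^2\ge1/4$. Put
$$\beta_t=\frac{m^2}{1000\,(T-t+1)}\ \text{ for }t\le T-m^4,\qquad\beta_t=0\ \text{ otherwise}.$$
Define a martingale by $A_0=0$ and $A_t=A_{t-1}+\beta_t\chi_t$, stopped once $|A|>R/2$. Then $|A_t|\le R$. Since $\sum_t\beta_t^2\le10^{-6}$, Doob's inequality shows that it is stopped with probability at most $1/2$. Hence
$$\mathbb E[A_t\chi_t]\ge\beta_t/8,\qquad\mathbb EA_t^2\le\sum_{s\le t}\beta_s^2 .$$

For any feasible online policy, the martingale property gives
$$\mathbb E\sum_tA_t\psi^\top y_t=\mathbb E[A_T\,\psi^\top e]=0 .$$
Its expected total utility is therefore at most $\sum_t\mathbb E\,\phi_{u_t}(A_t\psi)$. The taste of user $t$ is independent of $A_t$ and the pair, so (10) bounds this sum by
$$TD(\mu^*)-\frac18\sum_t\beta_t+\frac{4\pi^2}{m^2}\sum_t(T-t+1)\beta_t^2\ \le\ TD(\mu^*)-\frac{m^2}{16000}\ln\frac n{2m^3}.$$
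For small enough $c_1$ this is at most $TD(\mu^*)-2m^2$. The regret is thus at least $m^2/T=m/n\ge cn^{-2/3}$. ∎

### A.6 Proof of Theorem 3

*The market.* Use a pair market with two equal groups of providers, marked by $\sigma_p=\pm1$, and with $\mu^*=\sigma/32$. With probability $1-1/m$, the pair is uniform within a uniformly chosen group. Otherwise it has one uniform member from each group.

Decompose a vector of mean zero as $\delta=A\sigma+\tilde\delta$, where $\tilde\delta$ has mean zero in each group. Direct calculation shows that $\nabla^2D$ has eigenvalue $\ell_s=8/m^2$ on $\sigma$, and a single eigenvalue $\ell_f\in[4/m,8/m]$ on the vectors $\tilde\delta$. So
$$B=\frac4mA^2+\frac{\ell_f}2\|\tilde\delta\|_2^2 .\tag{11}$$
Along a path that visits one group and then the other, the squared differences of $\delta$ sum to at most $8A^2+8\|\tilde\delta\|_2^2$. This verifies (R3).

*Linear dynamics.* Consider the first $k_1=\lfloor T/(4b)\rfloor$ batches, and let $\bar\eta$ be the bound on the steps. Define
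$$\delta_1=-\mu^*,\qquad\delta_{k+1}=(I-b\eta_k\nabla^2D(\mu^*))\delta_k+\eta_k\sum_{u\in\text{batch }k}\zeta_u ,$$
where $\zeta_u$ is the conditionally centered exposure vector at the prices $\mu^*+\delta_k$ clipped to $\Omega$. This process coincides with plain dual descent until a price leaves $\Omega$ or a cap is reached.

We have $\mathbb E\tilde\delta_k=0$ and $\mathbb EA_k=-\frac1{32}\prod_{i<k}(1-b\eta_i\ell_s)$. Each provider is selected with probability at most $2/m$. So $\zeta_u$ contributes conditional variance at most $1/m^2$ to $A$, and at most $C/m$ to each coordinate of $\tilde\delta$. For either eigenvalue $\ell$,
$$\sum_{i<k}b\eta_i\prod_{i<i'<k}(1-b\eta_{i'}\ell)\le1/\ell .$$
Hence $A_k-\mathbb EA_k$ and each coordinate of $\tilde\delta_k$ are martingale sums whose increments and total conditional variance are at most $C\bar\eta$.

If $\bar\eta\log T$ is a small enough constant, Freedman's inequality keeps all prices in $\Omega$ with probability at least $1-T^{-10}$. Each provider belongs to a binomial number of the first $T/4$ pairs, with mean at most $n/2$. So reaching a cap adds failure probability at most $me^{-cn}$. Since always $\|\delta_k\|_2\le CT$, the expected total gap is at least
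$$\sum_{k\le k_1}b\,\Big(\frac4m\mathbb EA_k^2+\frac2m\mathbb E\|\tilde\delta_k\|_2^2\Big)-1 .\tag{12}$$
Let $\Sigma=\sum_{k<k_1}b\eta_k$. We show that (12) is at least $cn$ for every value of $\Sigma$.

*Small steps.* If $\Sigma\le m^2/32$, then $|\mathbb EA_k|\ge3/128$ throughout. So (12) is at least $cT/m=cn$.

*Large steps.* Suppose $\Sigma>m^2/32$, and put $V_k=\mathbb E\|\tilde\delta_k\|_2^2+1/T$. The within-group part of $\zeta_u$ has conditional second moment at least $1-4/m\ge1/2$. Therefore
$$V_{k+1}\ge(1-16b\eta_k/m)V_k+b\eta_k^2/2 .$$
Using $\ln x\ge1-1/x$, we obtain
$$\frac{b\eta_k^2}{2V_{k+1}}\le\ln\frac{V_{k+1}}{V_k}+\frac{32b\eta_k}m .$$
Summing gives $\sum_{k<k_1}b\eta_k^2/V_{k+1}\le C\log T+64\Sigma/m\le C\Sigma/m$. By Cauchy–Schwarz, $\sum_{k<k_1}bV_{k+1}\ge c\Sigma m$. So (12) is at least $c\Sigma-2\ge cn$.

In both cases, (1) shows that the expected average utility is at most $D(\mu^*)-c/m$. By Theorem 1, the hindsight optimum has expected average utility at least $D(\mu^*)-Cn^{-2/3}\log^9T$. For large $n$, the regret is therefore at least $cn^{-1/2}$. ∎
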